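# One secure heartbeat exposes every persistent finite-state sensor attack on probabilistic automata with generic probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor deception attack inserts and deletes events so that a supervisor steers the plant into states it was designed to avoid. Existing probabilistic notions of detectability compare the nominal system with each attack strategy separately. We construct one detector, with any prescribed false-alarm probability $\alpha$, that knows the plant's probabilities and nothing about the attack.

We treat fully observed plants under an arbitrary finite-state supervisor. We assume that one uncontrollable event, the *heartbeat*, is secure and feasible in every state, and that each nominally reachable state has a second uncontrollable event. All other events may be compromised. For all transition probabilities outside an explicit null set, the detector almost surely exposes every finite-state attack that brings the plant to forbidden states infinitely often. The attack may be deterministic or randomized with rational probabilities, and it may be designed with full knowledge of the plant.

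The reason is that an undetected attack cannot fabricate the plant's random choices. Suppose that a steady state of a fixed $m$-state attack holds the plant in forbidden states for a given share of the time. For most probabilities, it is then detected with delay $O(m\log(1/\alpha))$ as $\alpha\to0$. The factor $m$ is optimal for detecting fabrication by randomized attacks. A weaker guarantee holds, for almost all probabilities, against each attack with unbounded memory. These results concern sustained attacks and do not prevent a first visit to a forbidden state.

**Keywords:** Discrete Event Systems; Supervisory Control; Intrusion Detection; Finite-Memory Attacks

## 1 Introduction

The supervisor of a cyber-physical system knows the plant only through sensor readings, so an attacker who edits those readings can turn the supervisor against the plant. For discrete event systems (DES), logical intrusion detection (ID) systems raise an alarm when the observed string is impossible in nominal operation (Carvalho et al., 2018; Lima et al., 2019). Stealthy attacks avoid such strings (Su, 2018; Meira-Góes et al., 2020a).

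Probabilistic ID systems look instead for a statistical footprint. The $\epsilon$-safety property measures the footprint of one given attack (Meira-Góes et al., 2020b; Fahim and Meira-Góes, 2024). Fahim, Oliveira and Meira-Góes (2025), whose model we follow, introduced $\lambda$-sensor-attack detectability. It bounds a likelihood ratio over a whole class of deterministic attacks encoded as finite automata, and it can be verified in polynomial time. Each ratio is computed for a particular strategy, however, and a defender does not know which strategy is in use. The question behind this line of work is therefore:

*Must every harmful finite-state attack leave a probabilistic footprint, and can one detector find all these footprints?*

There are reasons to expect a negative answer. An attacker who can sample from the nominal model may report a simulated run. For independent samples with a known law, a receiver can authenticate only the information relevant to its own trusted observations (see Anilkumar et al., 2025). For systems with state, it is undecidable whether a controlled process can reproduce the law of a given Markov chain (Fijalkow et al., 2016).

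We show that the answer is nevertheless positive for persistent attacks and generic probabilities, given one secure heartbeat event. The choice between two uncontrollable events at a state is a coin flip whose bias no control action can change. A finite-state attacker can discard or delay these flips. If the bias is generic, it cannot report more flips than the plant supplies without distorting their law. A heartbeat forces the report to keep pace with the plant. Time spent in a forbidden state must then be covered by fabricated flips at some other state.

The contributions are as follows.

1. **A conservation law (Theorem 1).** For generic probabilities, an undetected steady state of a finite-state attack with rational probabilities fabricates only boundedly many flips in any time window. This holds for any supervisor and any set of compromised events.
2. **Universal detection (Theorem 2).** Under the heartbeat assumption (H) of Section 3, one detector exposes every such attack that visits forbidden states infinitely often.
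3. **Memory versus delay (Theorems 3 and 4).** If a steady state of a fixed $m$-state attack fabricates a given fraction of its flips, the delay is $O(m\log(1/\alpha))$ for most biases. A randomized attack shows that no detector improves this order.
4. **Unbounded memory (Theorem 5).** For each attack and almost all biases, the conservation law holds in logarithmic density. This includes attacks that keep learning the plant's probabilities.

Statistical stealth has been studied for linear systems (Bai et al., 2017). Watermarking counters it by injecting private noise (Satchidanandan and Kumar, 2017), whereas our detector is passive. Managoli and Prabhakaran (2026) bound the memory of a tester facing an adversary; here the bound is on the adversary's memory.

Several ideas in the proofs come from elsewhere. Producing extra samples from an unknown law is the sample amplification problem of Axelrod et al. (2020). Mossel and Peres (2005) study automata driven by a coin of unknown bias. The use of the Markov chain tree theorem to limit finite-memory estimation is due to Leighton and Rivest (1986), and the counter in Theorem 4 is that of Samaniego (1973). Theorem 5 follows the principle that superefficiency occurs only on null sets (Le Cam, 1953; Vovk, 2009), and it uses the averaging method of Lacey and Philipp (1990).

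Section 2 gives an example. Sections 3 and 4 describe the system and the attacks. Section 5 states two detection problems, Section 6 treats them, and Section 7 concludes.

## 2 Motivation Example

We adapt the two-vehicle scenario of Fahim et al. (2025) so that it runs forever. The state is the gap between the vehicles, and gap $0$ means unsafe tailgating. Each entry below gives the next state and the probability.

| Gap | $a$ (closer) | $b$ (farther) | $c$ (no change) |
|---|---|---|---|
| 2 | $1,\ 0.1$ | $2,\ 0.9(1-p_2)$ | $2,\ 0.9p_2$ |
| 1 | $0,\ 0.1$ | $2,\ 0.9(1-p_1)$ | $1,\ 0.9p_1$ |
| 0 | infeasible | $1,\ 0.1$ | $0,\ 0.9$ |

**Controlled system.** The initial gap is $2$, and only $a$ is controllable. The supervisor tracks the reported gap and disables $a$ at gap $1$. Hence gap $0$ never occurs in nominal operation.

**System under attack.** Let $a$ and $b$ be compromised. The attack $att_{sim}$ deletes every real $a$ and $b$. At the start and after each $c$, it simulates the nominal system up to the next $c$ and inserts the events preceding that $c$. The report has exactly the nominal law. While the reported gap is $2$, the plant can execute $a$ twice, so it reaches gap $0$ infinitely often.

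If $c$ is also compromised, a deterministic attack $att_{cut}$ is available. At gap $2$, it deletes all events until the plant has visited $0$ and returned to $2$. It then forwards events up to and including the next one that ends at gap $2$, and repeats. By the strong Markov property, this report also has the nominal law, for all $p_1,p_2$.

**ID systems.** No logical or probabilistic ID system can distinguish either attack from nominal operation. The attack $att_{cut}$ shows that some event must be secure. The attack $att_{sim}$ shows that the attacker must be unable to reproduce the plant's probabilities exactly. For almost all $(p_1,p_2)$, we will show that securing $c$ exposes every deterministic finite automaton that causes tailgating infinitely often.

## 3 Modeling of Controlled Systems

### 3.1 Stochastic Supervisory Control

The plant is a probabilistic DES $G=(X_G,\Sigma,\delta_G,P_G,x_{0,G})$ with finite state and event sets and a deterministic partial transition function. The feasible events at $x$ are $\Gamma_G(x)=\{e:P_G(x,e)>0\}$. All events are observable, and $\Sigma_{uc}$ is the set of uncontrollable events.

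The supervisor is a deterministic finite automaton (DFA) $R$ whose enabled sets $\Gamma_R(r)$ contain $\Sigma_{uc}$. In states $r$ and $x$, the *executable* events are $\Gamma_R(r)\cap\Gamma_G(x)$. As in Kumar and Garg (2001), an executable event $e$ occurs with probability

$$\frac{P_G(x,e)}{\sum_{\sigma\in\Gamma_R(r)\cap\Gamma_G(x)}P_G(x,\sigma)}.\tag{1}$$

A run stops if no event is executable. The nominal system is denoted by $R/G$, and its set of reachable states by $X_{R/G}$. A plant state is *nominal* if it occurs in $X_{R/G}$, and *forbidden* otherwise.

### 3.2 Coins and Heartbeats

**Definition 1 (Coin).** A *coin* at a plant state $x$ is a pair of distinct events $e_x^1,e_x^0\in\Gamma_G(x)\cap\Sigma_{uc}$, called *heads* and *tails*. We write

$$P_G(x,e_x^1)=w_xp_x,\qquad P_G(x,e_x^0)=w_x(1-p_x),$$

and call $p_x\in(0,1)$ the *bias*.

Fix a nonempty set $X_c$ of states, with one coin at each. The weights $w_x$ and the probabilities of all other transitions are arbitrary and fixed. Only $\mathbf p=(p_x)_{x\in X_c}$ varies. Both events of a coin are always enabled, so the denominator in (1) does not depend on $\mathbf p$.

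**Definition 2 (Generic probabilities).** Let $\mathbb F$ be the field generated by the weights $w_x$ and the other fixed probabilities. The vector $\mathbf p$ is *generic* if its entries are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, the nongeneric vectors lie in a countable union of algebraic hypersurfaces. They form a Lebesgue null set.

The next assumption is used only where it is mentioned.

**Assumption (H).** There is an uncontrollable event $z$, the *heartbeat*, that is feasible in every plant state and cannot be inserted or deleted. Moreover, $X_c$ is the set of nominal states, and $e_x^1=z$ for each $x\in X_c$.

**Example 1.** The system of Section 2 satisfies (H) when $c$ is secure. Take $z=c$ and $e_1^0=e_2^0=b$.

## 4 Modeling of Control Systems under Sensor Attacks

### 4.1 Sensor Attacker

Let $\Sigma_a\subseteq\Sigma$ be the set of compromised events. An *attack* sees every plant event and forwards it to the supervisor, except that it may delete events in $\Sigma_a$. At the start and after each plant event, it may insert an almost surely finite string over $\Sigma_a$. Its decisions may depend on the whole history and on a private random seed. When we vary $\mathbf p$ for a given attack, its decision rule and the law of its seed stay fixed.

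The string received by the supervisor is the *report*. Running the report through $R/G$ gives the *reported state*. We stop the run if the report leaves $\mathcal L(R/G)$, since a logical ID system then raises an alarm.

### 4.2 True and Reported Flips

Fix $x\in X_c$. A *true flip* at $x$ is an execution of $e_x^1$ or $e_x^0$ by the plant in state $x$. A *reported flip* at $x$ is an occurrence of one of these events in the report while the reported plant state is $x$. We write their successive outcomes as $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$, respectively, with $1$ for heads.

**Lemma 1.** *Under any attack, the run can be constructed from an i.i.d. Bernoulli$(p_x)$ sequence $(\xi_i)$ and an independent variable $U$ whose law does not depend on $p_x$. The $i$th true flip at $x$, if it occurs, is $\xi_i$. The run before true flip $k+1$ is a function of $U,\xi_1,\dots,\xi_k$.*

*Proof.* Let $U$ consist of the attack's seed and a sequence of independent uniform variables. Use these variables to draw the plant events according to (1), treating the coin at $x$ as one outcome of weight $w_x$. Whenever that outcome is drawn, resolve it with the next unused $\xi_i$. ∎

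Under (H), heartbeats occur infinitely often on almost every run that is not stopped. Let $N_x(t)$ count those among the first $t$ heartbeats that are executed at $x$, and let $\tilde N_x(t)$ count those reported at $x$. Then

$$\sum_xN_x(t)=\sum_x\tilde N_x(t)=t,\qquad \tilde N_x(t)=0\ \text{ for forbidden }x.\tag{2}$$

### 4.3 Finite-State Attacks

**Definition 3 (Finite-state attack).** An *$m$-state attack* has $m$ internal states of two kinds. In an inserting state, it inserts a prescribed event and changes state. In a waiting state, it reads the next plant event, forwards or deletes it, and changes state. These choices and the initial state may be random, with fixed probabilities. The attack is *rational* if those probabilities are rational.

The DFA strategies of Fahim et al. (2025) are rational finite-state attacks.

A *configuration* consists of the attack state, the plant state and the reported state. There are at most

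$$M=m\,|X_G|\,|X_{R/G}|$$

configurations. Together with an absorbing state for stopped runs, they form a Markov chain. We keep transitions with different events or attack actions as separate edges.

The recurrent classes other than the absorbing state are the *modes*, or steady states, of the attack. They do not depend on $\mathbf p$. Almost every run either stops or enters a mode.

## 5 Probabilistic Intrusion Detection of Sensor Deception Attacks

**Definition 4 (Detector).** A *detector* raises an alarm when the report first belongs to a prescribed set of finite strings. It has *level* $\alpha$ if the probability of ever raising an alarm in nominal operation is at most $\alpha$.

The detector may depend on $G$, $R$ and $\mathbf p$. For the analysis, we let the run continue after a statistical alarm. A run is *persistent* if the plant is in a forbidden state at infinitely many steps.

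**Problem 1 (Universal detection).** Find one detector of level $\alpha$ that raises an alarm on almost every persistent run of every rational finite-state attack.

**Problem 2 (Detection delay).** Determine how the time needed to detect fabricated flips depends on the number of attack states.

*Remark 1.* Problem 1 has no solution in the running example if $c$ is compromised, because of $att_{cut}$. It also has none if $\mathbf p$ is rational, because $att_{sim}$ is then a rational finite-state attack. Thus neither the secure event nor the restriction on $\mathbf p$ can simply be dropped.

## 6 Solution of the Detection Problems

We first construct the detector and describe the statistics of a mode. We then solve Problem 1 under (H) for generic $\mathbf p$, and determine the order of the delay. The last two subsections treat unbounded memory and systems without a heartbeat.

### 6.1 Construction of the Detector

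Let $B_p^n$ be the binomial law with parameters $n$ and $p$. The *Kolmogorov distance* between two laws is the largest difference between their distribution functions.

For $x\in X_c$ and $n,J\ge1$, consider the $nJ$ window sums

$$\eta_i+\dots+\eta_{i+n-1},\qquad 1\le i\le nJ.$$

Let $K_{n,J}$ be the Kolmogorov distance between their empirical law and $B_{p_x}^n$. Also put

$$Z_n=\frac1{\sqrt n}\sum_{i\le n}(\eta_i-p_x),\qquad \varphi_L(y)=\min\{1,\max\{0,|y|-L\}\}.$$

We write $\mathbb E_0$ for expectation when the $\eta_i$ are i.i.d. Bernoulli$(p_x)$.

For $\alpha\in(0,1)$, the detector $D_\alpha$ raises an alarm as soon as one of the following conditions holds. Each condition is evaluated once the data it needs have been reported.

- **(T0)** The report leaves $\mathcal L(R/G)$.
- **(T1)** Among the first $J$ events reported from some state of $R/G$, the frequency of some event differs from its nominal probability by more than
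$$\sqrt{\ln(12|X_{R/G}||\Sigma|J^2/\alpha)/(2J)}.$$
- **(T2)** For some $x,n,J$,
$$K_{n,J}>\sqrt{\ln(12|X_c|n^3J^2/\alpha)/(2J)}.$$
- **(T3)** For some $x$ and integers $L,j\ge1$,
$$\sum_{n\le2^{j^4}}\frac{\varphi_L(Z_n)-\mathbb E_0\varphi_L(Z_n)}n>Lj^3\sqrt{48|X_c|/\alpha}.$$

Test (T3) is needed only against attacks with unbounded memory.

**Lemma 2.** *Suppose $|V_n|\le1$ and $|\mathbb E\,V_nV_{n'}|\le C\sqrt{n/n'}$ for all $n\le n'$. Then $S_N=\sum_{n\le N}V_n/n$ satisfies $\mathbb E S_N^2\le4C(1+\ln N)$, and $S_N=o(\ln N)$ almost surely.*

*Proof.* We have

$$\mathbb E S_N^2\le2C\sum_{n'\le N}(n')^{-3/2}\sum_{n\le n'}n^{-1/2}\le4C(1+\ln N).$$

Along $N_j=2^{j^4}$, the second moments of $S_{N_j}/\ln N_j$ are summable, so these ratios tend to zero almost surely. Between $N_j$ and $N_{j+1}$, the sum changes by $O(j^3)=o(\ln N_j)$. ∎

**Proposition 1.** *The detector $D_\alpha$ has level $\alpha$.*

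*Proof.* In nominal operation (T0) never fires, and $\eta_i=\xi_i$. Let $\zeta=\pi^2/6$. Successive events from a given state of $R/G$ are i.i.d., so Hoeffding's inequality bounds the total probability of (T1) by $\alpha\zeta/6$.

For (T2), split the windows into $n$ families of $J$ disjoint windows. The empirical law of $J$ independent samples is at Kolmogorov distance more than $y$ from their common law with probability at most $2e^{-2Jy^2}$ (Massart, 1990). Hence $\Pr(K_{n,J}>y)\le2ne^{-2Jy^2}$, and the total probability of (T2) is at most $\alpha\zeta^2/6$.

For (T3), write $Z_{n'}=\sqrt{n/n'}\,Z_n+W$, where $W$ is independent of $Z_n$. The function $\varphi_L$ is $1$-Lipschitz with values in $[0,1]$. Comparing $\varphi_L(Z_{n'})$ with $\varphi_L(W)$ gives

$$|\operatorname{Cov}(\varphi_L(Z_n),\varphi_L(Z_{n'}))|\le\sqrt{n/n'}\,\mathbb E_0|Z_n|\le\tfrac12\sqrt{n/n'}.$$

By Lemma 2, the sum in (T3) has variance at most $4j^4$. Chebyshev's inequality gives a total probability of at most $\alpha\zeta^2/12$. Finally, $\zeta/6+\zeta^2/4<1$. ∎

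### 6.2 The Statistics of a Mode

Fix $x\in X_c$ and a mode that contains a reported flip at $x$. Write $p=p_x$, and keep all other probabilities fixed.

Each edge of the mode contains at most one true flip and at most one reported flip at $x$. Its probability is $\gamma p$, $\gamma(1-p)$ or $\gamma$, according to whether it contains true heads, true tails or neither. The coefficient $\gamma>0$ does not depend on $p$.

Observing the chain just after each reported flip at $x$ gives an irreducible Markov chain. We use the following notation.

- $\mu_p$ is the stationary law of this chain.
- $Q_p^n$ is the law of the number of heads among the next $n$ reported flips, starting from $\mu_p$.
- $d_n(p)$ is the Kolmogorov distance between $Q_p^n$ and $B_p^n$.
- $\rho(p)$ is the long-run number of true flips per reported flip.

The mode fabricates flips at a positive rate exactly when $\rho(p)<1$. By the ergodic theorem for finite chains,

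$$K_{n,J}\to d_n(p)\quad(J\to\infty)\tag{3}$$

on almost every run that enters the mode. Starting from $\mu_p$, the expected number of true flips during the next $n$ reported flips is $n\rho(p)$.

**Lemma 3.** *Each $Q_p^n(j)$ is a rational function of $p\in(0,1)$ over the field generated by the coefficients $\gamma$. There are constants $c_{yk}\ge0$, independent of $p$, such that*

$$\mu_p(y)=\frac{\sum_{k=0}^Mc_{yk}\,p^k(1-p)^{M-k}}{\sum_{y'}\sum_{k=0}^Mc_{y'k}\,p^k(1-p)^{M-k}}.\tag{4}$$

*Proof.* Stationary and hitting probabilities are unique solutions of finite linear systems in the edge probabilities. Cramer's rule gives the first claim.

The Markov chain tree theorem states that the stationary probability of a state of a finite irreducible chain is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its edge probabilities (Leighton and Rivest, 1986).

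Now $\mu_p(y)$ is proportional to the stationary flow along the edges into $y$ that contain a reported flip. It is therefore proportional to a sum of products of at most $M$ edge probabilities. Multiplying by powers of $p+(1-p)$ makes every product homogeneous of degree $M$. ∎

### 6.3 Detecting Every Finite-State Attack

**Theorem 1 (Conservation law).** *Let $\mathbf p$ be generic, and let $R$ and $\Sigma_a$ be arbitrary. Every mode of every rational finite-state attack has at least one of the following properties.*

1. *The detector $D_\alpha$ raises an alarm on almost every run that enters the mode.*
2. *For every $x\in X_c$ and every finite path in the mode, the reported heads at $x$ outnumber the true heads at $x$ by at most $M+1$. The same holds for tails.*

*Proof.* Suppose that property 1 fails, and fix $x\in X_c$. We may assume that the mode contains a reported flip at $x$. For fixed $n$, the threshold in (T2) tends to zero. By (3), we must have $d_n(p_x)=0$ for every $n$. Thus

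$$Q_p^n(j)=\binom nj p^j(1-p)^{n-j}\qquad\text{for all }n,j\tag{5}$$

at $p=p_x$. By Lemma 3, both sides are rational functions over $\mathbb F(p_y:y\ne x)$. Since $p_x$ is transcendental over this field, (5) holds for every $p\in(0,1)$.

Take a path with $j$ reported heads and $k$ true heads at $x$, where we may assume $j\ge2$. Shorten it to begin just after its first reported flip at $x$ and to end with its last. The shortened path starts at some $y$ in the support of $\mu_p$. It contains $n\ge1$ reported flips, of which $j'\ge j-1$ are heads.

For $p\le1/2$, formula (4) bounds $\mu_p(y)$ below by a positive constant times $p^M$. The probability of the shortened path is at least a positive constant times $p^k$. Hence, for some $C>0$ independent of $p$,

$$\binom n{j'}p^{j'}\ge Q_p^n(j')\ge Cp^{M+k}.$$

Letting $p\to0$ gives $j'\le M+k$, so $j\le k+M+1$. The claim for tails follows in the same way by letting $p\to1$. ∎

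A heartbeat turns this one-sided bound into a two-sided one.

**Theorem 2 (Universal detection).** *Assume (H), and let $\mathbf p$ be generic. Under every rational finite-state attack, almost every run on which $D_\alpha$ raises no alarm has the following properties.*

1. *From some time on, the plant is never in a forbidden state.*
2. *From some time on, in every time window and for every $x$, the numbers of heartbeats executed and reported at $x$ differ by at most $|X_G|(M+1)$.*
3. *If $R/G$ has a single recurrent class, then $N_x(t)/t$ converges to its nominal limit for every $x$.*

*In particular, $D_\alpha$ solves Problem 1.*

*Proof.* By (H) and (T0), a run without an alarm never stops. Almost every such run enters a mode with property 2 of Theorem 1.

On any path in this mode, the reported heartbeats at each state exceed the true ones by at most $M+1$. This also holds at forbidden states, where none are reported. By (2), these differences sum to zero over the states. Each is therefore at least $-|X_G|(M+1)$, which proves claim 2.

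Suppose that the mode contains a configuration with a forbidden plant state $x$. Insertions are finite, so it contains one in which the attack is waiting. A heartbeat has positive probability there. By recurrence, the mode has paths with arbitrarily many true heartbeats at $x$ and no reported ones. This contradicts the bound just proved, and gives claim 1.

Finally, (T1) forces the empirical transition probabilities at each infinitely visited reported state to converge to the nominal ones. Every limit point of the empirical distribution of reported states is thus stationary for $R/G$. If the stationary law is unique, $\tilde N_x(t)/t$ has the nominal limit. Claim 2 transfers this limit to $N_x(t)/t$. ∎

**Example 2.** In the running example, let $c$ be secure and let $p_1,p_2$ be algebraically independent over $\mathbb Q$. Under every DFA attack, of any size, almost surely either $D_\alpha$ raises an alarm or tailgating eventually ceases. The attack may have been designed with full knowledge of $p_1$, $p_2$ and $D_\alpha$.

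### 6.4 Memory versus Detection Delay

Theorem 1 gives no lower bound on the size of the footprint. We now obtain one. Let $T_\alpha$ be the number of flips reported at $x$ before $D_\alpha$ raises an alarm. We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(p\|p')$ for its value on two Bernoulli laws.

**Theorem 3 (Linear delay).** *Fix an $m$-state attack, not necessarily rational, a state $x\in X_c$, a mode containing a reported flip at $x$, and all probabilities other than $p=p_x$. Let $\Delta,\varepsilon\in(0,1/2)$, and put*

$$n=\left\lceil\frac{12M}{\Delta\varepsilon^3}\right\rceil,\qquad d_*=\frac{\Delta^2\varepsilon^4}{10^4}.$$

*The set*

$$\mathcal E=(0,\varepsilon)\cup(1-\varepsilon,1)\cup\{p:\rho(p)\le1-\Delta,\ d_n(p)\le d_*\}$$

*has Lebesgue measure at most $5\varepsilon$. If $p\notin\mathcal E$ and $\rho(p)\le1-\Delta$, then on almost every run that enters the mode,*

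$$\limsup_{\alpha\to0}\frac{T_\alpha}{\ln(1/\alpha)}\le\frac n{2d_*^2}=O\!\left(\frac M{\Delta^5\varepsilon^{11}}\right).\tag{6}$$

*Proof.* Call $p\in[\varepsilon,1-\varepsilon]$ *hidden* if $\rho(p)\le1-\Delta$ and $d_n(p)\le d_*$. The reports under two hidden biases differ more than the true flips alone can explain. The starting configuration must account for the difference, and (4) limits how often it can do so.

Use the log-odds $s=\ln(p/(1-p))$. Take hidden biases $p<p'$ with log-odds $s$ and $s'=s+h$, and suppose $u:=nh^2\le1$. Abbreviate

$$Q=Q_p^n,\quad Q'=Q_{p'}^n,\quad B=B_p^n,\quad B'=B_{p'}^n,$$

and let $\kappa=\mathrm{KL}(B\|B')$ and $\kappa'=\mathrm{KL}(B'\|B)$. On $[s,s']$, the second derivative of $\ln(1+e^s)$ lies in $[\varepsilon/2,1/4]$. Taylor's formula gives

$$\varepsilon u/4\le\kappa,\kappa'\le u/8.\tag{7}$$

*Step 1: an upper bound on $\mathrm{KL}(Q\|Q')$.* Let $\psi(s)=\ln\sum_{y,k}c_{yk}e^{ks}$. This function is convex, and $0\le\psi'\le M$. By (4), $\mu_p$ is a marginal of the law $c_{yk}e^{ks-\psi(s)}$ on pairs $(y,k)$. Hence

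$$\mathrm{KL}(\mu_p\|\mu_{p'})\le\psi(s')-\psi(s)-h\psi'(s)\le h\bigl(\psi'(s')-\psi'(s)\bigr).$$

Now run the chain until $n$ flips have been reported. At each step, the relative entropy between the two transition laws equals $\mathrm{kl}(p\|p')$ times the probability of a true flip at $x$. The expected number of true flips is $n\rho(p)$, and $\kappa=n\,\mathrm{kl}(p\|p')$. The chain rule and data processing give

$$\mathrm{KL}(Q\|Q')\le h\bigl(\psi'(s')-\psi'(s)\bigr)+(1-\Delta)\kappa.\tag{8}$$

*Step 2: a lower bound.* The binomial log-likelihood ratio is

$$\Lambda(j)=\ln\frac{B(j)}{B'(j)}=\kappa-h(j-np)=-\kappa'-h(j-np').$$

A binomial fourth central moment is at most $n^2/2$. By (7), both $\mathbb E_B\Lambda^4$ and $\mathbb E_{B'}\Lambda^4$ are at most $8\bigl((u/8)^4+u^2/2\bigr)\le5u^2$.

Let $f$ be $\Lambda$ clipped to $[-1,1]$. The functions $f$ and $e^f$ are monotone, with ranges of length at most $2$ and $3$. The variational inequality for relative entropy and summation by parts give

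$$\mathrm{KL}(Q\|Q')\ge\mathbb E_Qf-\mathbb E_{Q'}(e^f-1)\ge\mathbb E_Bf-\mathbb E_{B'}(e^f-1)-5d_*.$$

Moreover,

$$\kappa-\bigl[\mathbb E_Bf-\mathbb E_{B'}(e^f-1)\bigr]=\mathbb E_B\bigl[\Lambda-f+e^{f-\Lambda}-1\bigr].$$

The last integrand vanishes when $|\Lambda|\le1$. It is at most $\Lambda^4$ when $\Lambda>1$, and at most $e^{-\Lambda}$ when $\Lambda<-1$. Its expectation is thus at most $\mathbb E_B\Lambda^4+B'(\Lambda<-1)\le10u^2$. Therefore

$$\mathrm{KL}(Q\|Q')\ge\kappa-10u^2-5d_*.\tag{9}$$

*Step 3: the measure of the hidden biases.* Put $\theta=\Delta\varepsilon/12$. Combining (7)–(9) yields

$$3\theta u\le h\bigl(\psi'(s')-\psi'(s)\bigr)+10u^2+5d_*.\tag{10}$$

Divide the $s$-axis into cells of length $H$, where $nH^2=\theta/10$. Call a cell *crowded* if it contains two hidden points at distance $h\ge\varepsilon H$. For such a pair, $\varepsilon^2\theta/10\le u\le\theta/10$. Hence $10u^2\le\theta u$ and $5d_*\le\theta u$, and (10) gives

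$$\psi'(s')-\psi'(s)\ge\theta nh\ge\theta n\varepsilon H.$$

The total increase of $\psi'$ is at most $M$. The crowded cells therefore have total length at most $M/(\theta n\varepsilon)\le\varepsilon$. Since $dp/ds\le1/4$, they cover biases of measure at most $\varepsilon/4$.

In any other cell, the hidden points lie in an interval of length at most $\varepsilon H$. Within a cell, $dp/ds=p(1-p)$ varies by a factor of at most $e^H\le2$. The hidden biases in all these cells thus have measure at most $2\varepsilon$. Adding the two end intervals shows that $\mathcal E$ has measure at most $5\varepsilon$.

*Step 4: the delay.* If $p\notin\mathcal E$ and $\rho(p)\le1-\Delta$, then $d_n(p)>d_*$. Take $J=\lceil\ln(1/\alpha)/(2d_*^2)\rceil$. As $\alpha\to0$, the threshold in (T2) tends to $d_*$, while $K_{n,J}\to d_n(p)$ by (3). For all small $\alpha$, an alarm is therefore raised within $nJ+n-1$ reported flips. ∎

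**Corollary 1.** *Assume (H). Fix a mode of an $m$-state attack and $\Delta,\varepsilon\in(0,1/2)$. The following holds for all $\mathbf p$ outside a set of measure at most $5\varepsilon|X_G|$. If the mode executes a share at least $\Delta$ of its heartbeats in forbidden states, then on almost every run entering it, the alarm is raised within*

$$(CM+o(1))\ln(1/\alpha)$$

*heartbeats as $\alpha\to0$. Here $C$ is polynomial in $|X_G|$, $1/\Delta$ and $1/\varepsilon$.*

*Proof.* Put $\Delta'=\Delta/|X_G|$. For each $x$ at which the mode reports flips, exclude the set of Theorem 3 with parameter $\Delta'/2$. Fubini's theorem gives the measure bound.

By (2), the reported share of heartbeats at some nominal state $x$ exceeds the true share by at least $\Delta'$. Flips are then reported at $x$ at a rate of at least $\Delta'$ per heartbeat. Let $\tilde p$ be their frequency of heads. Then $\rho(p_x)\le(1-\Delta')\tilde p/p_x$.

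If $|\tilde p-p_x|\le\varepsilon\Delta'/2$, then $\rho(p_x)\le1-\Delta'/2$ and Theorem 3 applies. Otherwise $d_1(p_x)>\varepsilon\Delta'/2$, and Step 4 applies with this bound and window length $1$. ∎

The exceptional set in Theorem 3 depends on the attack. A larger delay bound covers DFA attacks that are tailored to the bias.

**Corollary 2.** *Fix $x\in X_c$, $\Delta\in(0,1/2)$ and all probabilities other than $p_x$. For almost every $p_x$ and all sufficiently large $m$, the limit superior in (6) is at most $2^{O(m\log m)}$ for every mode with $\rho(p_x)\le1-\Delta$ of every $m$-state DFA attack.*

*Proof.* There are at most $A_m=2^{O(m\log m)}$ pairs consisting of such an attack and one of its modes. Apply Theorem 3 to each with $\varepsilon=2^{-m}/A_m$. The union of the exceptional sets has measure at most $5\cdot2^{-m}$, and the Borel–Cantelli lemma applies. ∎

*Remark 2.* If a bound on $m$ is known, Theorem 3 needs only one window length and an estimate $\hat p$ of the bias. Suppose that $B_{\hat p}^n$ is within Kolmogorov distance $d_*/3$ of $B_p^n$. Use $\hat p$ in (T2) and add $d_*/3$ to its threshold. This preserves the level of that test and multiplies (6) by at most $9$. By Pinsker's inequality, accuracy of order $M^{-1/2}$ suffices for fixed $\Delta$ and $\varepsilon$.

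The linear dependence on memory in Theorem 3 cannot be improved.

**Theorem 4 (Lower bound).** *Let the plant have one state and two events that form a coin, both compromised. For each $k\ge1$ there is a rational randomized attack with $3(k+1)$ states and $\rho\equiv1/2$ that has the following property. For every $p$ and every family of detectors of levels $\alpha$, the probability of an alarm within $(k/2)\ln(1/\alpha)$ reported flips tends to zero as $\alpha\to0$.*

*Proof.* The attack keeps a counter $I\in\{0,\dots,k\}$. On a true flip $\xi$, it forwards $\xi$ and replaces $I$ by $I+\xi-\chi$, where $\chi$ is a fresh Bernoulli$(I/k)$ variable. It then inserts a flip with bias equal to the new value of $I/k$. Each counter value needs one waiting state and two inserting states.

The update has the same effect as replacing a uniformly chosen one of $k$ stored bits by $\xi$. The counter is therefore an irreducible chain with stationary law $B_p^k$.

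Consider also a reference process with the same counter, in which the inserted flips are independent Bernoulli$(p)$ variables. Its report is nominal. Let $\Lambda_N$ be the log-likelihood ratio of the attacked process to the reference process, including the counter, up to $N$ reported flips. Under attack, almost surely,

$$\frac{\Lambda_N}N\to\frac12\,\mathbb E\,\mathrm{kl}(I/k\,\|\,p)\le\frac{\mathbb E(I/k-p)^2}{2p(1-p)}=\frac1{2k}.$$

A change of measure gives

$$\Pr(\text{alarm within }N\text{ flips})\le\sqrt\alpha+\Pr\bigl(\Lambda_N>\tfrac12\ln(1/\alpha)\bigr).$$

For $N=\lfloor(k/2)\ln(1/\alpha)\rfloor$, both terms tend to zero. ∎

### 6.5 Attacks with Unbounded Memory

An attack with unbounded memory can estimate the biases ever more accurately. Its estimates still lag behind the accuracy that its own report would imply.

Let $\tau_n$ be the number of true flips at $x$ executed by the time the $n$th flip is reported there. Set $\tau_n=\infty$ if that never happens. A set $W$ of positive integers has *logarithmic density zero* if $\sum_{n\in W,\,n\le N}1/n=o(\ln N)$.

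**Theorem 5.** *Fix any attack. For almost every $\mathbf p$, almost every run on which $D_\alpha$ raises no alarm has the following properties.*

1. *For each $x\in X_c$ and $\beta\in(0,1)$, the set $\{n:\tau_n\le\beta n\}$ has logarithmic density zero.*
2. *Under (H), for each $\Delta>0$, the set $\{t:\max_x|N_x(t)-\tilde N_x(t)|\ge\Delta t\}$ has logarithmic density zero. In particular, the share of the first $t$ heartbeats executed in forbidden states has lower limit zero.*

*Proof.* By Fubini's theorem, we may fix $x$ and the other biases, and let $p=p_x$ be uniform on $(0,1)$ and independent of $U$. It suffices to treat rational $\beta$. Fix $L$, and define

$$k_n=\lceil\beta n\rceil,\qquad \mathcal F_n=\sigma(U,\xi_1,\dots,\xi_{k_n}),\qquad W_n=\{\tau_n\le\beta n\}.$$

Let $\hat p_n$ be the mean of $\xi_1,\dots,\xi_{k_n}$. By Lemma 1, $W_n\in\mathcal F_n$, and on $W_n$ the first $n$ reported flips are $\mathcal F_n$-measurable.

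Put $Y_n=\mathbf 1_{W_n}\varphi_L(Z_n)$ and $V_n=Y_n-\mathbb E[Y_n\mid\mathcal F_n]$. For $n\le n'$, obtain $Y_n'$ from $Y_n$ by replacing $p$ with $\hat p_{n'}$ in the definition of $Z_n$. Both $Y_n'$ and $\mathbb E[Y_n\mid\mathcal F_n]$ are $\mathcal F_{n'}$-measurable, hence orthogonal to $V_{n'}$. Thus

$$|\mathbb E\,V_nV_{n'}|\le\mathbb E|Y_n-Y_n'|\le\sqrt n\,\mathbb E|p-\hat p_{n'}|\le\frac1{2\sqrt\beta}\sqrt{n/n'}.$$

Lemma 2 gives $\sum_{n\le N}V_n/n=o(\ln N)$ almost surely.

Let $v=p(1-p)$, and let $g_L(y)$ be the expectation of $\varphi_L$ under a centered normal law of variance $y$. Given $\mathcal F_n$, the bias has the beta law with parameters $k_n\hat p_n+1$ and $k_n(1-\hat p_n)+1$. By the normal approximation to the beta law, the conditional law of $\sqrt n(p-\hat p_n)$ almost surely converges weakly to the centered normal law of variance $v/\beta$.

The corresponding expectations converge uniformly over all translates of $\varphi_L$, since these are bounded and $1$-Lipschitz. Translating a centered normal law cannot decrease the expectation of $\varphi_L$. On $W_n$, the variable $Z_n$ is an $\mathcal F_n$-measurable translate of $-\sqrt n(p-\hat p_n)$. Hence, almost surely,

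$$\mathbb E[Y_n\mid\mathcal F_n]\ge\mathbf 1_{W_n}\,g_L(v/\beta)-o(1).$$

Claim 1 is immediate if only finitely many flips are reported. Otherwise, the absence of an alarm from (T3) and the central limit theorem give

$$\sum_{n\le N}\frac{\varphi_L(Z_n)}n\le(g_L(v)+o(1))\ln N.$$

This holds first for $N=2^{j^4}$, and then for all $N$ by monotonicity. Since $Y_n\le\varphi_L(Z_n)$, we obtain

$$\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\mathbf 1_{W_n}}n\le\frac{g_L(v)}{g_L(v/\beta)}.$$

The right side tends to zero as $L\to\infty$, because the normal law in the denominator has the larger variance. This proves claim 1.

For claim 2, put $\Delta'=\Delta/|X_G|$. By (2), it suffices to fix a nominal state $x$ and consider the times $t$ with $\tilde N_x(t)-N_x(t)\ge\Delta't$. Call these times *bad*.

Let $n(t)$ and $k(t)$ count the reported and true flips at $x$ up to heartbeat $t$. Test (T2) with window length $1$ and the strong law for $(\xi_i)$ give

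$$n(t)=\tilde N_x(t)/p+o(t),\qquad k(t)=N_x(t)/p+o(t).$$

Put $\gamma=\Delta'/(3p)$. For large bad $t$, we have $k(t)+2\gamma t\le n(t)\le2t/p$. Every integer $n\in[n(t)-\gamma t,n(t)]$ then satisfies

$$\tau_n\le k(t)\le n-\gamma t\le(1-\Delta'/6)\,n.$$

The reciprocals of these integers sum to at least $\Delta'/7$ when $t$ is large. If $2^i\le t<2^{i+1}$, the integers lie in $[\gamma2^i,2^{i+2}/p]$. These intervals have bounded overlap as $i$ varies. By claim 1, only $o(I)$ of the first $I$ dyadic intervals contain a bad time. The bad times therefore have logarithmic density zero. ∎

A countable union of null sets is null. For almost every $\mathbf p$, Theorem 5 therefore holds simultaneously for all attacks implemented by programs with access to fair random bits.

### 6.6 Verification for Systems without a Heartbeat

Without (H), Theorem 1 still yields a sufficient condition that can be checked in polynomial time. We use the graph underlying the verifier of Fahim et al. (2025), without its weights and without stopping at detection states. Its vertices are the pairs of a plant state and a reported state. Its edges are the possible insertions, deletions and forwardings that keep the report in $\mathcal L(R/G)$.

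Call a set of edges *sustainable* if it meets two conditions.

1. It is the support of a nonnegative circulation in which, for every coin and each outcome, the reported flow is at most the true flow.
2. If it contains a deletion or forwarding edge out of a vertex, then it contains such an edge for every event executable there.

**Corollary 3.** *There is a largest sustainable set, and it can be computed in polynomial time without using the numerical probabilities. For generic $\mathbf p$ and every rational finite-state attack, almost every infinite run without an alarm eventually uses only its edges.*

*Proof.* Start with all edges. Remove those that vanish in every circulation on the remaining edges that satisfies the inequalities in condition 1. This takes one linear program per edge. Then remove the deletion and forwarding edges at vertices that violate condition 2. Repeat until nothing changes. No edge of a sustainable set is ever removed. The final set is sustainable, because circulations can be added.

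The stationary edge frequencies of a mode project to a circulation whose support satisfies condition 2. If the mode is not almost surely detected, Theorem 1 gives condition 1. ∎

Consequently, for generic $\mathbf p$, the detector $D_\alpha$ solves Problem 1 whenever the largest sustainable set avoids the forbidden plant states.

## 7 Conclusion

Under the heartbeat assumption and for generic probabilities, one passive detector almost surely exposes every persistent run of every rational finite-state attack, even when all other events are compromised. For a fixed mode and most biases, the delay in detecting fabrication is at most linear in the number of attack states. This order is optimal for randomized attacks. Against unbounded memory, the guarantee holds in logarithmic density for almost all biases.

The results do not guarantee an alarm before the first visit to a forbidden state, which is the concern of $\lambda$-sensor-attack detectability. They also require the detector to know the probabilities exactly, or to the accuracy described in Remark 2. We have not determined the optimal delay against deterministic attacks, and the condition in Section 6.6 is only shown to be sufficient.
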